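# Time–Signal Tradeoffs for Tensor PCA with a Random Spike and Arbitrary Noise of Bounded Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding recovers a rank-one tensor with $N$ entries from i.i.d. Gaussian noise once the signal strength $\lambda$ exceeds $N^{1/4}$. We go below this threshold for a random spike of known strength and arbitrary noise with $\|Z\|_F^2\le N$. In this generality the output must be a list.

First, let the factors be uniform and independent of the noise. For every order $k\ge3$, unequal axis lengths, and $\lambda=\tau N^{1/4}$ with $\tau\le1$, we obtain asymptotically exact recovery in time $N^{O(\tau^{-4/(k-2)})}$. The longest axis must be $o(\lambda^2)$, and the shortest must exceed a fixed power of $\tau^{-1}\log N$.

Second, for equal axis lengths $n$, we let the noise depend on the spike. Given the noise, the factors need only be independent, centered and subgaussian, with unknown laws. We reach any fixed accuracy down to the statistical limit $\lambda\gg\sqrt n$, in time $e^{o(n)}$. For even $k$, the tradeoff follows the Gaussian one up to a logarithm from quasi-polynomial time onward.

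## 1 Introduction

Multiway data are often summarized by a few rank-one components. The standard model for this task is the spiked tensor [1],

$$X=\lambda\,v_1\otimes\cdots\otimes v_k+Z\in\mathbb R^{n_1\times\cdots\times n_k},\tag{1.1}$$

where the $v_j$ are unit vectors, $n_1\le\dots\le n_k$, and $N=n_1\cdots n_k$.

For i.i.d. Gaussian noise, Donoho and Feldman [2], building on [3, 4, 5], located the threshold of unfolding at $\lambda=N^{1/4}$. Above it, and when $n_k^2/N\to0$, they showed that power iteration gives exact recovery, meaning that all cosines tend to one. Slower algorithms go lower. For supersymmetric spikes, the Kikuchi hierarchy [6] succeeds in time $n^{O(D)}$ when, up to a logarithm,

$$\lambda^2\gtrsim D\,(n/D)^{k/2}.\tag{1.2}$$

Li [7] reached every constant multiple of $n^{k/4}$ in polynomial time, and Kothari and Xu [8] removed the logarithm for $D$ up to a small power of $n$. Low-degree calculations suggest that (1.2) is optimal [9].

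These analyses rest on independence of the noise entries, as does the extension to symmetric heavy-tailed noise in [10]. We replace this assumption by

$$\|Z\|_F^2\le N.\tag{1.3}$$

Such noise may have spectral norm far above $\lambda$. It could cancel a fixed spike, so the spike must be random given $Z$. It could also consist of about $N/\lambda^2$ further spikes exchangeable with the true one, so a list of that order is unavoidable.

### 1.1 Contributions

- For uniform factors, Theorem 2.1 attains the logarithm-free Gaussian tradeoff under (1.3), for all orders and unequal axes. It covers every constant multiple of $N^{1/4}$ in polynomial time, and extends a small power of $n_1$ below $N^{1/4}$.
- For equal axes, Theorem 3.1 allows an unknown prior and noise that depends on the spike. It extends to $\lambda\gg\sqrt n$.

Several ingredients are borrowed. The Cauchy–Schwarz certificate for random overcomplete tensors is due to Ge and Ma [11]. Jha, Mazzali and Xu [12] combined such certificates with Kikuchi lifts to decompose noiseless symmetric tensors of orders three and four, with logarithmic losses. Rounding by random contraction comes from [13], and spectral truncation before rounding from [14]. Bounding Gaussian matrices by creation and annihilation operators is developed in [15], and bounding matrix chaoses by flattenings in [16]. The proof of Theorem 3.1 begins with a stability argument in the manner of [17].

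### 1.2 Notation

The order $k\ge3$ is fixed and $n_1\to\infty$. Let $\mathbb S$ be the product of the $k$ unit spheres. For $x\in\mathbb S$, put $\mathbf x=x_1\otimes\cdots\otimes x_k$ and $\bar x=x_1\otimes\cdots\otimes x_{k-1}$, regarded as vectors when convenient. We write $\mathrm{Mat}_j$ and $\times_j$ for unfolding and contraction along axis $j$, and $N(I)=\prod_{j\in I}n_j$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices and tensors.

Given a level $D$, write $P\preceq Q$ if $Q-P$ agrees on $\mathbb S$ with a sum of squares of polynomials of degree at most $4kD$. A *pseudo-measure* is a linear functional $\nu$ on polynomial functions of degree at most $8kD$ on $\mathbb S$ that is nonnegative on such squares.

Convex programs over pseudo-measures take time $N^{O(D)}$, or $(n/D)^{O(D)}$ for equal axes and $D\le n/2$. We count real arithmetic operations and treat convex programs and convergent power iterations as exact. Inverse-polynomial accuracy suffices throughout.

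### 1.3 Rounding

Both algorithms produce a symmetric tensor $W\in(\mathbb R^m)^{\otimes4}$. For a unit vector $y$, let $\Delta_W(y)=\|W\times_1y-y^{\otimes3}\|_F$.

**Lemma 1.1.** *Fix a sufficiently small $\eta>0$. A randomized procedure, polynomial in $m$, maps any symmetric $W$ with $\|\mathrm{Mat}_1(W)\|\le2$ to a list of $O(\|W\|_F^2)$ unit vectors with pairwise inner products $O(\eta)$. If $\Delta_W(y)\le\eta$, then with probability at least $1-e^{-m}$ the list contains, up to sign, a vector $z(W,y)$ within $4\eta$ of $y$. On the set of such pairs, $z(W,y)$ is odd in $y$ and $O(1)$-Lipschitz in $(W,y)$.*

## 2 Uniform spikes

We first add many artificial spikes to the data. The noise becomes a small relative perturbation of a random overcomplete tensor, so it can spoil only a small fraction of the components. The true spike is exchangeable with the artificial ones and is therefore unlikely to be spoiled.

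Fix small constants $\eta,\gamma>0$ and set

$$r=n_1+\lceil\gamma^{-2}N/\lambda^2\rceil,\qquad \rho=\max(1,r/\sqrt N),\qquad D=\lceil(\gamma^{-4}\rho)^{2/(k-2)}\rceil .$$

**Algorithm 1.**

1. Draw $w_2,\dots,w_r$ independently and uniformly from $\mathbb S$. Let $Y=X/\lambda+\sum_{i\ge2}\mathbf w_i$.
2. Over pseudo-measures with $\nu(1)=r$, minimize $\|Y-S\|_F^2+\gamma\|W\|_F^2$, where $S=\nu(\mathbf x)$ and $W=\nu(\bar x^{\otimes4})$, subject to
$$\langle S,\mathbf x\rangle\preceq2,\qquad\|\mathrm{Mat}_1(W)\|\le2,\qquad\|W\|_F^2\le2r.$$
3. Apply Lemma 1.1 to $W$. For each listed $z$ and each $j<k$, let $x_j\in\mathbb R^{n_j}$ be the leading singular vector of $\mathrm{Mat}_j(z)$. Let $x_k=S\times_{l<k}x_l$.
4. Let $\hat v_j$ be the normalization of $X\times_{l\ne j}x_l$. Keep $\hat v$ if $|\langle z,\hat v_1\otimes\cdots\otimes\hat v_{k-1}\rangle|\ge1-\eta$.

**Theorem 2.1.** *For $k\ge3$ and $\varepsilon>0$ there are constants $\eta,\gamma,K$ with the following property. Let $v$ be uniform on $\mathbb S$, let $Z$ be independent of $v$ and satisfy (1.3), and put $\tau=\min(1,\lambda/N^{1/4})$. Suppose*

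$$n_k/\lambda^2\to0,\qquad n_1\ge(\tau^{-1}\log N)^K.\tag{2.1}$$

*Algorithm 1 runs in time $N^{K\tau^{-4/(k-2)}}$ and lists at most $K(N/\lambda^2+n_1)$ candidates. With probability tending to one, one candidate satisfies*

$$\min_\pm\|\hat v_j\pm v_j\|=O_P(\sqrt{n_k}/\lambda),\qquad j\in[k],\tag{2.2}$$

*and all others satisfy $\prod_j|\langle v_j,\hat v_j\rangle|\le\varepsilon$. The same holds if the algorithm is given a deterministic value $(1+o(1))\lambda$ in place of $\lambda$.*

The list length has optimal order when $\lambda^2\le N/n_1$. For $j=k$, the rate (2.2) is the one attainable under Gaussian noise when all other factors are known. If the noise contains no competing spike, the list is unnecessary.

**Corollary 2.1.1.** *If in addition $\|Z\|\le(1-2\varepsilon)\lambda$, then with probability tending to one the candidate maximizing $|\langle X,\hat{\mathbf v}\rangle|$ is the one in (2.2).*

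**Corollary 2.1.2.** *Let $Z$ be i.i.d. standard Gaussian and $v$ deterministic, with $n_k^2/N\to0$ and $\log n_1/\log\log N\to\infty$. For every fixed $\tau>0$, a polynomial-time algorithm achieves exact recovery in probability whenever $\tau N^{1/4}\le\lambda\le N$, without knowing $\lambda$.*

The random matrix input is the following certificate. It shows that a pseudo-measure fitting a random overcomplete tensor also fits its higher moments.

**Lemma 2.2.** *Assume (2.1) with $K$ large. Let $w_1,\dots,w_r$ be independent and uniform on $\mathbb S$, and put $T=\sum_i\mathbf w_i$ and $f=\langle T,\mathbf x\rangle$. With probability $1-O(\gamma)$, the Gram matrix of the $\bar w_i$ has norm $1+o(1)$, and*

$$f\preceq2,\qquad 1-\sum_i\langle\bar w_i,\bar x\rangle^4\preceq12(1-f)+6\gamma+o(1).\tag{2.3}$$

## 3 Unknown priors and dependent noise

Algorithm 1 must sample from the law of the spike. We now replace the artificial spikes by an entropy penalty. Let all axes have length $n$. Assume that, given $Z$, the factors are independent and

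$$(\sigma s/n)^s\|x\|^{2s}-\mathbf E\big[\langle v_j,x\rangle^{2s}\,\big|\,Z\big]\ \text{ is a sum of squares},\qquad j\in[k],\ 1\le s\le D.\tag{3.1}$$

By [18], (3.1) holds for all $s$ whenever $\sqrt n\,v_j$ is conditionally centered and subgaussian, with $\sigma$ depending only on the subgaussian constant.

Split the axes into a set $I$ of size $\lfloor k/2\rfloor$ and its complement. Define, in a direct sum of products of symmetric powers, the unit vector

$$\psi(x)=\frac1{\sqrt2}\Big[\Big(\bigotimes_{l\in I}x_l^{\otimes D}\otimes\bigotimes_{l\notin I}x_l^{\otimes(D-1)}\Big)\oplus\Big(\bigotimes_{l\in I}x_l^{\otimes(D-1)}\otimes\bigotimes_{l\notin I}x_l^{\otimes D}\Big)\Big].$$

Let $\beta=(1+2\gamma)kD\log(n/D)$ and $\mathrm{Ent}(\Sigma)=\mathrm{tr}\,\Sigma+\beta^{-1}\mathrm{tr}(\Sigma\log\Sigma-\Sigma)$.

**Algorithm 2.**

1. Over all pseudo-measures, with $S=\nu(\mathbf x)$, $\Sigma=\nu(\psi\psi^\top)$ and $W=\nu(\mathbf x^{\otimes4})$, minimize
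$$\mathcal J_X(\nu)=\|X/\lambda-S\|_F^2+\gamma\,\mathrm{Ent}(\Sigma)+\gamma^{3/2}\|W\|_F^2 .$$
2. Project $W$ onto the symmetric tensors with $\|\mathrm{Mat}_1(\cdot)\|\le2$ and apply Lemma 1.1.

**Theorem 3.1.** *For $k\ge3$, $\sigma\ge1$ and $\varepsilon>0$ there are constants $\eta,\gamma,K$ with the following property. Let $(v,Z)$ have any joint law with conditionally independent factors satisfying (1.3) and (3.1). Suppose $K\le D\le n/K$ and*

$$\lambda^2\gg D\,(n/D)^{\lceil k/2\rceil+2k/\sqrt D}\log(n/D).\tag{3.2}$$

*Algorithm 2 runs in time $(n/D)^{KD}$ and lists at most $K(1+N/\lambda^2)$ tensors. With probability tending to one, one of them is within $\varepsilon$ of $\pm\mathbf v$ in Frobenius norm.*

For even $k$ and $D\ge\log^2n$, condition (3.2) is (1.2) up to the logarithm. Taking $D$ constant, or letting $n/D$ diverge slowly, gives the two ends of the curve.

**Corollary 3.1.1.** *Assume (1.3), and let the $\sqrt n\,v_j$ be independent, centered and $O(1)$-subgaussian given $Z$. List recovery to any fixed accuracy is possible*

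- *in polynomial time, if $k$ is even and $\lambda\ge n^{k/4+c}$ for a fixed $c>0$;*
- *in time $e^{o(n)}$, for every $k\ge3$, if $\lambda/\sqrt n\to\infty$.*

Only moments up to order $2D$ enter (3.1), so normalized $2D$-wise independent signs qualify. For constant $D$, the noise may thus be designed by someone who knows the spike up to a polynomial number of possibilities.

## 4 Conclusion

For random spikes, the known Gaussian tradeoffs largely survive when only the energy of the noise is controlled. Our algorithms are much slower than unfolding, and our limits hold in probability rather than almost surely. For odd $k$, Theorem 3.1 has exponent $\lceil k/2\rceil$; we attain $k/2$ only in the setting of Theorem 2.1.

## Proofs

**Proof of Lemma 1.1.** Let $F(z)=W\times_1z\times_2z\times_3z$ and $P=F/\|F\|$. The function $\Delta_W$ is 5-Lipschitz on the sphere. If $\Delta_W(y)\le c$ and $\|z-y\|\le c$, then $F(z)=y+O(c)$ and $\nabla F(z)=3yy^\top+O(c)$, so $\|\nabla P(z)\|=O(c)$. Fix an absolute $c$ making this at most $1/2$.

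We have $\|P(y)-y\|\le2\Delta_W(y)$. So if $\Delta_W(y)\le c/8$, the iterates of $P$ from $y$ converge geometrically to a point $z(W,y)$ within $4\Delta_W(y)$ of $y$. This is the only fixed point within $c$ of $y$, and it is odd in $y$. For a second pair with $\|y-y'\|\le c/2$,

$$\|z-z'\|\le\tfrac12\|z-z'\|+O(\|W-W'\|_F).$$

For more distant pairs the Lipschitz bound is trivial.

The procedure draws a standard Gaussian $m\times m$ matrix $G$, contracts two axes of $W$ with it, and takes the top eigenvector $z_0$ of the resulting matrix $W(G)$. If $\Delta_W(z_0)\le31\eta$, it records $z(W,z_0)$. It repeats this, discarding duplicates up to sign.

Write $G=\zeta yy^\top+G^\perp$, with $\zeta$ standard Gaussian and independent of $G^\perp$. Jensen's inequality and the bound for matrix Gaussian series [19] give

$$\mathbf E\|W(G^\perp)\|\le\mathbf E\|W(G)\|\le\|\mathrm{Mat}_1(W)\|\sqrt{2\log 2m}.$$

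With probability $m^{-O_\eta(1)}$, therefore, $\|W(G^\perp)\|\le4\sqrt{2\log2m}\le\eta\zeta$. Then $\|W(G)/\zeta-yy^\top\|\le2\eta$, and the Davis–Kahan theorem [20] puts $z_0$ within $6\eta$ of $\pm y$. The trial records $\pm z(W,y)$. Polynomially many trials give the stated probability.

Each recorded $z$ has $\Delta_W(z)=O(\eta)$. For two of them with inner product $t$, the number $\langle W,z\otimes z'^{\otimes3}\rangle$ equals both $t^3+O(\eta)$ and $t+O(\eta)$. Uniqueness of the fixed point excludes $|t|=1-O(\eta)$, so $t=O(\eta)$.

Let $U_s$ have the recorded $z^{\otimes s}$ as columns. Since $F(z)=\mu z$ with $\mu\ge1/2$, we have $\|U_1\|\le4\|U_3\|$. Entrywise comparison of Gram matrices and the Schur product theorem give

$$\|U_3\|^2\le1+O(\eta)\|U_2\|^2\le1+O(\eta)\|U_1\|^2 .$$

Hence $\|U_1\|^2\le32$, and the list has length at most $4\sum_z\|W\times_1z\|_F^2\le128\|W\|_F^2$. □

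**Proof of Lemma 2.2.** Let $q=\lceil D\log^2N\rceil$. By (2.1), every $p=O(q)$ satisfies $p^{2k}\rho^2/\sqrt{n_1}\to0$. Also $D=o(n_1)$ and $rn_k/N\to0$.

*Step 1: operator bounds.* On polynomials in independent standard Gaussians, multiplication by $g_\kappa$ equals $\partial_\kappa^*+\partial_\kappa$. We have $\partial_\kappa\partial^*_{\kappa'}=\delta_{\kappa\kappa'}+\partial^*_{\kappa'}\partial_\kappa$, and $\sum_\kappa\|\partial_\kappa\phi\|_{L^2}^2\le p\|\phi\|_{L^2}^2$ if $\deg\phi\le p$.

For a matrix $F$ of such operators, let $|F|$ be the supremum of $\langle\phi,F\phi'\rangle_{L^2}$ over unit vector-valued polynomials of degree at most $p$. This norm is submultiplicative once $p$ is increased by the degrees of the factors. Our bounds hold for every $p=O(q)$, so we suppress $p$. We use three facts.

(a) If $F$ is a matrix polynomial in $g$ of degree at most $2k$ with $d$ columns, then $\mathbf E\|F\|^{2q}\le\mathbf E\,\mathrm{tr}(F^\top F)^q\le d\,|F|^{2q}$. To see this, apply $q$ alternating factors $F,F^\top$ to each constant basis vector.

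(b) Let $F=\sum F_{\kappa\kappa'}\partial^*_\kappa\partial_{\kappa'}$, where $\kappa,\kappa'$ are tuples of fixed lengths summing to $s$. Define its flattening $F^\flat=\sum F_{\kappa\kappa'}\otimes e_\kappa e_{\kappa'}^\top$. Since $\langle\phi,F\phi'\rangle=\sum\langle\partial_\kappa\phi,F_{\kappa\kappa'}\partial_{\kappa'}\phi'\rangle$, we have $|F|\le p^{s/2}\|F^\flat\|$.

(c) Let $F=\sum F_\kappa\partial^*_{\kappa_1}\cdots\partial^*_{\kappa_s}$, where $s\le2k$ and the $\kappa_t$ range over distinct families of Gaussians. Suppose $F^\flat$ is a tensor product after reordering indices. Call a factor a *tie* if it is a column $\sum_{\iota\le n}e_\iota\otimes\cdots\otimes e_\iota$ with $n\ge n_1$. Each leg of a tie belongs to a family or to the row index of $F_\kappa$. If the ties connect every family to the row index, then $|F|\le(1+o(1))\|F^\flat\|$.

To prove (c), commute the operators in $F^*F$. This gives one term for each set $L$ of uncontracted families. Its flattening is $(F^\flat\otimes I)^\top\mathsf P_L(F^\flat\otimes I)$, where $I$ acts on a second copy of the indices in $L$ and $\mathsf P_L$ swaps the two copies. This matrix factorizes along with $F^\flat$, and each factor of $F^\flat$ contributes at most its squared norm. If $L\neq\emptyset$, some tie has legs both inside and outside $L$, and it contributes $1$ instead of $n$. By (b), $|F|^2\le(1+2^sp^s/n_1)\|F^\flat\|^2$.

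*Step 2: sums of projections.* Let $\Pi_i$ be fixed orthogonal projections of size at most $N^2$. Let $u_i$ be independent uniform unit vectors in $\mathbb R^n$, with $n\ge n_1$. We claim that with probability $1-o(1)$,

$$\Big\|\sum_i\Pi_i\otimes u_iu_i^\top\Big\|^{1/2}\le(1+o(1))\Big(1+\Big\|\sum_i\Pi_i\Big\|^{1/2}\big/\sqrt n\Big).\tag{5.1}$$

Let $F=\sum_{i,\alpha}g_{i\alpha}\Pi_i\otimes e_\alpha e_i^\top$, with $\partial^*$ part $F_+$ and $\partial$ part $F_-$. Applying (c) to $\sum e_\alpha e_i^\top\partial^*_{i\alpha}$ gives $|F_+|^2\le(1+o(1))n$. Moreover,

$$F_-F_-^*=\sum_i\Pi_i\otimes I+\sum_{i,\alpha,\alpha'}\Pi_i\otimes e_\alpha e_{\alpha'}^\top\,\partial^*_{i\alpha'}\partial_{i\alpha}.$$

The flattening of the last sum is block diagonal, with blocks $\Pi_i$ tensored with a swap. So $|F_-|^2\le\|\sum\Pi_i\|+p$. Now (5.1) follows from (a), Markov's inequality, and the uniform estimate $\|g_i\|^2=(1+o(1))n$.

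Taking $\Pi_i=1$ gives $\|\sum w_{i1}w_{i1}^\top\|=O(r/n_1)$. Next take $\Pi_i=I-(I-w_{i1}w_{i1}^\top)^{\otimes2}$, whose sum also has norm $O(r/n_1)$. Apply (5.1) successively along axes $2,\dots,k-1$. Since $rn_k/N\to0$,

$$\Big\|\sum_i\Pi_i\otimes\bigotimes_{l=2}^{k-1}w_{il}w_{il}^\top\Big\|\le1+o(1).\tag{5.2}$$

As $\Pi_i$ dominates $w_{i1}w_{i1}^\top\otimes I$, the Gram bound follows.

*Step 3: the cross terms.* Let $A$ and $B$ be the odd and the even axes below $k$, and put $a=N(A)$, $b=N(B)$. Monotonicity of the $n_l$ gives $a^2\le N$ and $b^2\le N/n_1$. For odd $k$ it also gives $a\le b$.

Let $\Lambda(M)$ be the average of the $D$ actions of a matrix $M$ on the factors of a $D$-fold tensor power. Define $H=\sum_{i\ne j}h(w_i,w_j)$, where

$$h(w,w')=\langle w_k,w'_k\rangle\;w_1w_1'^\top\otimes\bigotimes_{l\in A\setminus\{1\}}\Lambda(w_lw_l'^\top)\otimes\bigotimes_{l\in B}\Lambda(w'_lw_l^\top).$$

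We show that $\mathbf E\|H\|=O(\gamma^2)$.

The matrix $H$ is four times the average, over $I\subset[r]$, of the sum restricted to $i\in I$, $j\notin I$. Also $h$ is linear in each of its $2k$ vectors. Jensen's inequality therefore gives $\mathbf E\|H\|\le5\,\mathbf E\|G\|$, where

$$G=N^{-1}\sum_{i,j}h(g_i,g'_j)$$

and all $g_{il},g'_{jl}$ are independent standard Gaussian vectors. By (a), $\mathbf E\|G\|\le2|G|$.

Expand $G$ into $4^k$ terms by assigning type $\partial^*$ or $\partial$ to each of the $2k$ families. Call the label $i$ *pure* if its $k$ families have the same type, and likewise for $j$. Each flattening is a tensor product. Its squared norm is at most $N^{-2}$ times the following factors:

- $r$ for each pure label;
- $n_k$ if the two families on axis $k$ have the same type;
- for $l<k$, a factor $n_l$ if the family indexing rows has type $\partial^*$, and another if the family indexing columns has type $\partial$.

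The lifts $\Lambda$ do not increase these bounds, by the triangle inequality. By (b), a term whose bound is $O(\rho^2/\sqrt{n_1})$ is negligible. Up to taking adjoints and exchanging $g$ with $g'$, there are four cases.

- Neither label is pure. The bound is $a^2b^2n_k/N^2=1/n_k$.
- Only $j$ is pure, of type $\partial^*$. The bound is $rb/N\le\rho/\sqrt{n_1}$.
- Only $j$ is pure, of type $\partial$. The bound is $ra/(Nn_1)\le\rho/n_1$, unless $i$ has type $\partial^*$ on $A$ and $\partial$ elsewhere. Call that term $G_{0-}$.
- Both are pure. For types $(\partial,\partial^*)$ the bound is $r^2b^2/N^2\le\rho^2/n_1$. This leaves $G_{++}$, of types $(\partial^*,\partial^*)$, and $G_{+-}$, of types $(\partial^*,\partial)$.

Put $\theta=\rho D^{-(k-2)/2}\le\gamma^4$. Fact (c) applies to $G_{++}$, whose ties are the two labels, the coordinate of axis $k$, and the row coordinate of axis $1$. A lifted axis contributes

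$$\Big\|\sum_{\alpha,\alpha'}\Lambda(e_\alpha e_{\alpha'}^\top)^\top\Lambda(e_\alpha e_{\alpha'}^\top)\Big\|=D^{-2}\Big\|Dn_lI+\sum_{t\ne t'}\mathrm{Swap}_{tt'}\Big\|\le\frac{n_l}D+1 .$$

There are $k-2$ lifted axes, so $|G_{++}|\le(1+o(1))\theta$.

For the other two terms we factor $G$. Let $\iota_t(u)$ insert $u$ in position $t$ of a tensor power, and let $L(u)=D^{-1/2}[\iota_1(u),\dots,\iota_D(u)]$. Then $\Lambda(uu'^\top)=L(u)L(u')^\top$. The matrix $D\sum_\alpha L(e_\alpha)^\top L(e_\alpha)$ has diagonal blocks $n_lI$ and permutation matrices elsewhere, so its norm is at most $n_l+D$. Put

$$U(g)=g_1\otimes\bigotimes_{l\in A\setminus\{1\}}L(g_l),\qquad V(g)=\bigotimes_{l\notin A}g_l,\qquad\Gamma=N^{-1/2}\sum_iU(g_i)\otimes I\otimes V(g_i)^\top,$$

where $I$ acts on the lifted axes in $B$. Define $\Gamma'$ likewise from $g'$. Then $G=\Gamma\,\Xi\,\Gamma'^\top$, where $\Xi$ is an identity tensored with

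$$\bigotimes_{l\in B}\sum_{\alpha,\alpha'}\Lambda(e_{\alpha'}e_\alpha^\top)\otimes e_\alpha e_{\alpha'}^\top .$$

This is an average of swaps, so $\|\Xi\|\le1$.

Let $\Gamma_+$ be the part of $\Gamma$ of type $\partial^*$ throughout, and $\Gamma_0$ the part of type $\partial^*$ exactly on $A$. Then $G_{+-}=\Gamma_+\Xi(\Gamma'_+)^*$ and $G_{0-}=\Gamma_0\Xi(\Gamma'_+)^*$. By (c), with the label and the coordinate of axis $1$ as ties,

$$|\Gamma_+|^2\le(1+o(1))(ra/N)D^{1-|A|}\le\theta+o(1).$$

Here we used $|A|=k/2$ for even $k$, and $ra/N\le\rho/\sqrt{n_1}$ for odd $k$.

Finally, $\Gamma_0$ is the product of $a^{-1/2}\sum_iU(\partial_i^*)\otimes e_i^\top$ and the adjoint of $(bn_k)^{-1/2}\sum_iV(\partial_i^*)e_i^\top$, each tensored with an identity. The second has norm at most $1+o(1)$ by (c), with the coordinates as ties. The first is a row of $D^{|A|-1}$ operators of the same form, scaled by $D^{-(|A|-1)/2}$. So $|\Gamma_0|\le1+o(1)$.

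Altogether $|G|\le3\theta+2\sqrt\theta+o(1)$. Thus $\mathbf E\|H\|=O(\gamma^2)$, and $\|H\|\le\gamma$ with probability $1-O(\gamma)$.

*Step 4: the certificate.* Put $\xi_i=\langle\bar w_i,\bar x\rangle$, $t_i=\langle w_{i1},x_1\rangle^2$, $Q=\sum\xi_i^2$ and $P=\sum t_i\xi_i^2$. The quadratic form of $H$ at $x_1\otimes\bigotimes_{l=2}^{k-1}x_l^{\otimes D}$ is $\sum_{i\ne j}\xi_i\xi_j\langle w_{ik},w_{jk}\rangle$. By Cauchy–Schwarz,

$$2f-1\preceq f^2\preceq\Big\|\sum_i\xi_iw_{ik}\Big\|^2\preceq Q+\gamma.\tag{5.3}$$

For some $1\le\omega=1+o(1)$, the Gram bound gives $P\preceq Q\preceq\omega$, and hence $f\preceq2$. Evaluating (5.2) at $x_1\otimes\bar x$ gives $2Q-P\preceq\omega$. With probability $1-o(1)$ all $\langle w_{i1},w_{j1}\rangle$ with $i\neq j$ are $o(1)$, so also $t_i+t_j\preceq\omega$. Therefore

$$2QP=\sum_{i,j}\xi_i^2\xi_j^2(t_i+t_j)\preceq\omega Q^2+\sum_i\xi_i^4 .$$

Using $(\omega-Q)(\omega-P)\succeq0$, we obtain

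$$\sum_i\xi_i^4\succeq2\omega(Q+P)-2\omega^2-\omega^3\succeq6Q-5-o(1).$$

Together with (5.3), this proves (2.3). □

**Proof of Theorem 2.1.** Choose $\eta$, then $\gamma$, then $K$. The running time and list length follow from the choice of $r,D$ and Lemma 1.1. Condition on $Z$ and put $w_1=v$, so that $Y=T+Z/\lambda$ with $\|Z/\lambda\|_F^2\le\gamma^2r$.

The feasible set is compact and convex. It is nonempty because the uniform measure has $S=0$ and $\|W\|_F=O(rn_k/N)$. Thus $(S,\sqrt\gamma\,W)$ is the projection of $(Y,0)$ onto a fixed convex set, and is 1-Lipschitz in $Y$.

*Step 1: most components are captured.* Let $W_T=\sum\bar w_i^{\otimes4}$. Work on the event of Lemma 2.2, and assume also $\|T\|_F^2=(1+o(1))r$, which holds with probability $1-o(1)$ by Chebyshev's inequality. By the Schur product theorem, each Gram matrix of tensor powers of the $\bar w_i$ has norm $1+o(1)$. Hence $\sum_i\delta_{w_i}$ is feasible and $\|W_T\|_F^2\le(1+o(1))r$. Comparing objectives gives

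$$\|S-T\|_F^2=O(\gamma r),\qquad\|W\|_F^2\le(1+O(\gamma))r .$$

So $\nu(f)=\langle S,T\rangle\ge(1-O(\sqrt\gamma))r$. Applying $\nu$ to (2.3) yields $\langle W,W_T\rangle\ge(1-O(\sqrt\gamma))r$, whence $\|W-W_T\|_F^2=O(\sqrt\gamma\,r)$.

Define $\Phi_i=\Delta_W(\bar w_i)+\|S\times_{l<k}w_{il}-w_{ik}\|$, which never exceeds $6$. By the Gram bound, replacing $(S,W)$ by $(T,W_T)$ changes the vector $(\Phi_i)$ by squared norm $O(\sqrt\gamma\,r)$. The same bound gives

$$\Delta_{W_T}(\bar w_i)^2\le(1+o(1))\sum_{j\ne i}\langle\bar w_i,\bar w_j\rangle^2=o(1).$$

Also $\mathbf E\|T\times_{l<k}w_{il}-w_{ik}\|^2\le rn_k/N\to0$. Including the exceptional event, $\mathbf E\sum_i\Phi_i^2=O(\sqrt\gamma\,r)$.

*Step 2: the true spike is captured.* The $\Phi_i$ are exchangeable, so $\mathbf E\Phi_1^2=O(\sqrt\gamma)$. Take $\gamma$ small enough that $\mathbf E\Phi_1\le\eta/3$.

The Poincaré inequality on a product of spheres, the smallest lying in $\mathbb R^n$, states that $\mathrm{Var}\,F\le(n-1)^{-1}\mathbf E\|\nabla F\|_F^2$. The derivative of $(w_1,\dots,w_r)\mapsto Y$ has squared operator norm at most

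$$\sum_l\Big\|\sum_i\bigotimes_{l'\ne l}w_{il'}w_{il'}^\top\Big\|.$$

Each inner sum has mean $(rn_l/N)I$, so the expectation of this bound is $O(\log N)$ by the matrix Chernoff inequality [19]. Hence $\mathrm{Var}\,\Phi_1=O(\log N/(\gamma n_1))\to0$, and $\Phi_1\le\eta/2$ with probability tending to one.

If the algorithm is given $(1+o(1))\lambda$, then $Y$ differs from an exchangeable input by $o(1)\mathbf v$. This changes $\Phi_1$ by $o(1)$. In both cases $\Phi_1\le\eta$ with probability tending to one.

*Step 3: exact recovery.* Condition also on $w_2,\dots,w_r$. From here, constants in $\lesssim$ may depend on $\gamma$. On the set $\mathcal V=\{v:\Phi_1\le\eta\}$, consider the vectors $x_j(v)$ computed from $z(W,\bar v)$, with signs aligned to $v_j$. By Lemma 1.1, singular vector perturbation [20] and $\|S\|\le2$, they are Lipschitz in $v$ with a bounded constant, and $x_j=v_j+O(\eta)$.

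Negating two factors of $v$ leaves $Y$ unchanged and preserves $\mathcal V$. It negates the corresponding two $x_j$ and fixes the others. Extend the $x_j$ to $\mathbb S$ by Kirszbraun's theorem, and average over these sign changes so that the extensions keep this symmetry.

For a proper subset $I\subset[k]$, put $F_I=Z\times_{l\in I}x_l(v)$ and $m_I=\max_{l\notin I}n_l$. We claim

$$\mathbf E\|F_I\|_F^2\lesssim n_kN(I^c)/m_I.\tag{5.4}$$

For $I=\emptyset$ this is (1.3). Otherwise choose the longest axes $l\in I$ and $l'\notin I$. Negating $(v_l,v_{l'})$ negates $F_I$, so $F_I$ has mean zero given the other factors. The Poincaré inequality in $(v_l,v_{l'})$ and induction on $|I|$ give

$$\mathbf E\|F_I\|_F^2\lesssim\sum_{j\in I}\frac{\mathbf E\|F_{I\setminus\{j\}}\|_F^2}{\min(n_j,m_I)}\lesssim\sum_{j\in I}\frac{n_k\,n_jN(I^c)}{\min(n_j,m_I)\max(n_j,m_I)},$$

which proves (5.4). In particular $\mathbf E\|F_{[k]\setminus\{j\}}\|^2\lesssim n_k$. Now

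$$X\times_{l\ne j}x_l=\lambda\prod_{l\ne j}\langle v_l,x_l\rangle\,v_j+F_{[k]\setminus\{j\}},$$

and the product is at least $1/2$ on $\mathcal V$. This gives (2.2).

Since $\langle z(W,\bar v),\bar v\rangle\ge1-8\eta^2$, this candidate passes the test in step 4. Every other listed $z$ has $\langle z,\bar v\rangle=O(\eta)$. If its candidate is kept, then $\prod_j|\langle v_j,\hat v_j\rangle|=O(\sqrt\eta)\le\varepsilon$. □

**Proof of Corollaries 2.1.1 and 2.1.2.** We have $\mathbf E\langle Z,\mathbf v\rangle^2\le1$. So the candidate in (2.2) scores $(1+o_P(1))\lambda$, while every other candidate scores at most $(1-\varepsilon)\lambda$.

In the Gaussian model, rotate the axes by independent Haar matrices and divide $X$ by $\sqrt2$. The spike becomes uniform and independent of the noise, and (1.3) holds with probability tending to one. Pool the lists obtained from all integer guesses of the signal strength in $[\tau N^{1/4}/2,N]$. The best candidate scores at least $1-o_P(1)$ times the signal strength. Since $\|Z\|=O_P(\sqrt{n_k})=o_P(\lambda)$ by [21], its cosines tend to one. □

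**Proof of Theorem 3.1.** Choose $\eta\le\varepsilon/4$, then $\gamma$, then $K$. Put $r=1+N/\lambda^2$ and $h=\lceil k/2\rceil$. Constants in $O(\cdot)$ depend only on $k$, and those in $\lesssim$ may also depend on $\sigma$ and $\gamma$. Condition on $Z$. Let $\nu$ minimize $\mathcal J_X$, and let $\nu_0$, with moments $S_0,\Sigma_0,W_0$, minimize $\mathcal J_Z$.

*Step 1: stability.* The matrix $\Sigma$ has size $d\le2(2en/D)^{kD}$, so $\log d\le(1-\gamma/2)\beta$ for large $K$. From $t\log t-t\ge-t\log d-1/d$ we get $\mathrm{Ent}(\Sigma)\ge(\gamma/2)\mathrm{tr}\,\Sigma-1$. The minimizers therefore exist, and comparison with the zero functional gives

$$\|W\|_F^2+\mathrm{tr}\,\Sigma_0+\|S_0\|_F^2+\|W_0\|_F^2\lesssim r .$$

This bounds the list length, because the projection in step 2 does not increase $\|W\|_F$. By (3.1), $\|\mathbf E\,\mathbf v\mathbf v^\top\|\le\sigma^k/N$. Hence $\langle Z/\lambda,\mathbf v\rangle$, $\langle S_0,\mathbf v\rangle$ and $\|W_0\times_1\mathbf v\|_F$ are all $o_P(1)$.

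The uniform measure has a positive definite moment matrix, and $t\log t$ has slope $-\infty$ at zero. So $\Sigma_0$ is positive definite. Put

$$\mathrm{KL}=\mathrm{tr}(\Sigma\log\Sigma-\Sigma\log\Sigma_0-\Sigma+\Sigma_0),\qquad \zeta=\|S-S_0-\mathbf v\|_F .$$

Expanding about $\nu_0$ and using its first-order optimality,

$$\mathcal J_X(\nu)\ge\mathcal J_Z(\nu_0)+2\langle Z/\lambda-S_0,\mathbf v\rangle+\zeta^2+\gamma\,\mathrm{KL}/\beta+\gamma^{3/2}\|W-W_0\|_F^2 .$$

On the other hand, $\mathcal J_X(\nu)\le\mathcal J_X(\nu_0+\delta_v)$. By convexity, adding $\delta_v$ raises $\mathrm{Ent}$ by at most $1+\beta^{-1}\log(1+\mathrm{tr}\,\Sigma_0)$. This is at most $1+\gamma$, because $D\log(n/D)\ge(K/2)\log n$. Therefore

$$\zeta^2+\gamma\,\mathrm{KL}/\beta+\gamma^{3/2}\|W-W_0\|_F^2\le\gamma+\gamma^2+\gamma^{3/2}+o_P(1).\tag{5.5}$$

*Step 2: occupation numbers.* Let $\mathcal N_l$ be the sum of the actions of $v_lv_l^\top$ on the copies of axis $l$. In each summand of $\psi$ there are $D_l\in\{D-1,D\}$ such copies. Put

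$$J_l=\mathcal N_l+D-D_l,\qquad J=\sum_lJ_l,\qquad u=J/(kD).$$

Contraction with $v_l$ defines a map $C_l$ from the $D$-th symmetric power to the $(D-1)$-th. It preserves $J_l$, and both $C_l^\top C_l$ and $C_lC_l^\top$ equal $J_l/D$.

Let $M$ be the symmetric matrix with zero diagonal blocks and off-diagonal block $\bigotimes_{l\in I}C_l\otimes\bigotimes_{l\notin I}C_l^\top$. Then $\psi^\top M\psi=\langle\mathbf v,\mathbf x\rangle$, the matrix $M$ commutes with every $J_l$, and $M^2=\prod_l(J_l/D)$. Thus $|M|\le u^{k/2}$, and $M$ vanishes where $J<k$.

The quadratic form of $\binom{\mathcal N_l}{s}$ at $x_l^{\otimes D_l}$ is $\binom{D_l}s\langle v_l,x_l\rangle^{2s}$. For $s\ge h$ we have $1[J=s]\le\binom{\sum_l\mathcal N_l}{s-h}$. Vandermonde's identity, independence and (3.1) now give

$$\mathbf E\,\mathrm{tr}\big(\Sigma_0\,1[J=s]\big)\lesssim r\,\delta^{s-h},\qquad\delta=ke\sigma D/n.\tag{5.6}$$

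*Step 3: a lower bound on the divergence.* Let $\beta'=(1-\gamma)kD\log(1/\delta)$, so that $1-O(\gamma)\le\beta'/\beta\le1$ for large $K$. Define

$$\Theta_\pm=\beta'\big(\pm2M\,1[u<\gamma]+u\,1[u\ge\gamma]\big).$$

Nonnegativity of relative entropy and the Golden–Thompson inequality give

$$\mathrm{tr}(\Sigma\Theta_\pm)\le\mathrm{KL}+\mathrm{tr}\,e^{\log\Sigma_0+\Theta_\pm}-\mathrm{tr}\,\Sigma_0\le\mathrm{KL}+\mathrm{tr}\big(\Sigma_0(e^{\Theta_\pm}-I)\big).\tag{5.7}$$

We show that the last term is at most $o_P(\beta)$. By (5.6), the part with $u\ge\gamma$ has expectation at most a constant times

$$r\sum_{s\ge\gamma kD}\delta^{\gamma s-h}\lesssim r\,\delta^{\gamma^2kD-h}\to0 .$$

On the part with $u<\gamma$, use $e^t-1\le t+t^2e^{|t|}$. The linear term is $\pm2\beta'(\langle S_0,\mathbf v\rangle+o_P(1))=o_P(\beta)$. Since $|M|\le u^{3/2}$, the remainder has expectation at most a constant times

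$$r\beta^2\sum_{k\le s<\gamma kD}\Big(\frac s{kD}\Big)^k\delta^{\,s-h-2s^{3/2}/\sqrt{kD}}\lesssim r\beta^2D^{-k}\delta^{\,k-h-2k/\sqrt D}.$$

Here we used that the exponent of $\delta$ increases at rate at least $1/2$ when $\gamma\le1/36$. The right side is of order $\beta\,(r/N)\,D(n/D)^{h+2k/\sqrt D}\log(n/D)$. It is $o(\beta)$ by (3.2) and $h\le k-1$.

Put $\kappa=\mathrm{tr}(\Sigma M\,1[u<\gamma])$ and $P_t=\mathrm{tr}(\Sigma u^t1[u\ge\gamma])$. Then (5.7) reads

$$2|\kappa|+P_1\le\mathrm{KL}/\beta'+o_P(1).$$

Also $\kappa+P_{k/2}\ge\mathrm{tr}(\Sigma M)=\langle S,\mathbf v\rangle\ge1-\zeta-o_P(1)$. With $R=|\kappa|+P_1-P_{k/2}\ge0$, it follows that $\mathrm{KL}/\beta'\ge1-\zeta+R-o_P(1)$. Substituting in (5.5),

$$\tfrac12\zeta^2+\tfrac12\gamma R+\gamma^{3/2}\|W-W_0\|_F^2\le\gamma^{3/2}+O(\gamma^2)+o_P(1).$$

So, with probability tending to one,

$$\zeta+R=O(\sqrt\gamma),\qquad P_1\ge1-O(\sqrt\gamma),\qquad\|W-W_0\|_F^2\le1+O(\sqrt\gamma).\tag{5.8}$$

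*Step 4: rounding.* We have $\langle W,\mathbf v^{\otimes4}\rangle=\mathrm{tr}(\Sigma\Pi)$, where $\Pi=\prod_l\binom{\mathcal N_l}2/\binom{D_l}2$. Each factor lies in $[0,1]$ and is at least $1-2(D_l-\mathcal N_l)/D_l$, so $\Pi\ge1-4k(1-u)$. Multiply by $u\,1[u\ge\gamma]$ and use $u(1-u)\le2(u-u^{k/2})$. This gives $\langle W,\mathbf v^{\otimes4}\rangle\ge P_1-8kR$. By (5.8),

$$\|W-W_0-\mathbf v^{\otimes4}\|_F^2=O(\sqrt\gamma).$$

Let $E=I-\mathbf v\mathbf v^\top$. Since $\|W_0\times_1\mathbf v\|_F=o_P(1)$, the tensor $W$ is within $O(\gamma^{1/4})$ of $W_*=E^{\otimes4}W_0+\mathbf v^{\otimes4}$.

The map $V\mapsto E^{\otimes4}V+\mathbf v^{\otimes4}$ preserves the convex set in step 2 of the algorithm and does not increase distance to $W_*$. It therefore fixes the projection of $W_*$, which consequently has $\Delta(\mathbf v)=0$. Projection is 1-Lipschitz, so the projection of $W$ has $\Delta(\mathbf v)=O(\gamma^{1/4})\le\eta$. Lemma 1.1 completes the proof. □

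## References

[1] A. Montanari and E. Richard. A statistical model for tensor PCA. NeurIPS, 2014.

[2] D. L. Donoho and M. J. Feldman. Sharp recovery thresholds of tensor PCA spectral algorithms. NeurIPS, 2023.

[3] S. B. Hopkins, J. Shi and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT, 2015.

[4] S. B. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs. STOC, 2016.

[5] G. Ben Arous, D. Z. Huang and J. Huang. Long random matrices and tensor unfolding. Ann. Appl. Probab., 2023.

[6] A. S. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS, 2019.

[7] Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904.

[8] P. K. Kothari and J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.

[9] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

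[10] T. d'Orsi, R. Nasser, G. Novikov and D. Steurer. Higher degree sum-of-squares relaxations robust against oblivious outliers. arXiv:2211.07327.

[11] R. Ge and T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. arXiv:1504.05287.

[12] A. V. Jha, D. Mazzali and J. Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.

[13] T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[14] T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.

[15] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[16] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. STOC, 2025.

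[17] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.

[18] I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.

[19] J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[20] Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. Biometrika, 2015.

[21] R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870.
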